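# A Short Proof of Soft QoS Support in Utility-Based Power Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the main result of Stańczak, Feistel, Boche and Wiczanowski on power control with soft QoS support. The setting is linear interference with positive noise and individual power constraints, and the SIR targets enter the objective through a penalty with exponent $\alpha$. If some admissible positive power vector meets the targets, the relative shortfall of every QoS user is $O(\log\alpha/\alpha)$. If the gain matrix is irreducible and some user has a utility term, the relative excess of every pure QoS user is $O(1/\alpha)$, whether or not the targets are feasible.**

## I. Introduction

Utility-based power control optimizes an aggregate function of the signal-to-interference ratios (SIRs), and so offers no quality-of-service (QoS) guarantee to an individual user. Stańczak, Feistel, Boche and Wiczanowski [1] proposed adding a penalty for each user with an SIR target, taken from the $\alpha$-fair family of Mo and Walrand [2]. Their main result [1, Proposition 4] says that, as $\alpha\to\infty$,

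(a) all targets are met in the limit, provided that they are feasible,

(b) users who have a target but no utility term do not exceed it in the limit, provided that the gain matrix is irreducible and some user has a utility term.

The proof is omitted in [1]. The route indicated there starts from convexity and existence statements (Observation 7) and passes through two-sided bounds, uniform in $\alpha$, on the optimal value and on all SIRs (Lemma 3). The scheme is treated further in the journal paper [3]; see also the monograph [4]. The full texts of [3] and [4] were not available to us, so we can compare our proof only with the route indicated in [1]. For the related max-min SIR-balancing problem, the irreducible case is analyzed by Perron–Frobenius theory in [5].

In this paper, we prove (a) and (b) directly, with explicit rates. Statement (a) takes one comparison with a feasible point. This is the classical penalty argument [6], which also appears in [1, Lemma 3]. The substance lies in (b), for which we bound *marginal utilities* instead of SIRs. A user above its target transmits with non-negligible power. At an optimum, its marginal utility is therefore at least a fixed fraction of that of any user it disturbs. Following the interference to a user with a utility term gives a lower bound independent of $\alpha$, and (b) follows by taking an $(\alpha-1)$th root.

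The argument needs no uniform lower bound on the SIRs, no convexity of the optimization problem, no Lagrange multipliers, no spectral theory and no passage to subsequences. Two of its ingredients are familiar. The derivative we compute is the gradient in [1, Eq. (33)], whose cross terms correspond to the interference prices of [7]. Propagating an inequality along a path is the usual way to show that a nonzero nonnegative subinvariant vector of an irreducible matrix is positive [8].

Section II fixes the model, and Section III contains the proof. Section IV, which the proof does not use, examines the sharpness of (b).

## II. System Model, Assumptions and Definitions

Let $\mathcal K=\{1,\dots,K\}$, $K\ge2$, be the set of users. Given power limits $\mathbf P=(P_1,\dots,P_K)>0$, the admissible power vectors form the set $\mathrm P_+:=\{\mathbf p:0<\mathbf p\le\mathbf P\}$. The substitution $\mathbf s=\log\mathbf p$ turns $\mathrm P_+$ into the set $\mathrm S$ of [1]. We assume the following throughout.

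(A.1) $\mathrm{SIR}_k(\mathbf p)=p_k/I_k(\mathbf p)$ with $I_k(\mathbf p)=\sum_l v_{k,l}p_l+z_k$. Here $z_k>0$, and the gain matrix $\mathbf V=(v_{k,l})\ge0$ has zero diagonal.

(A.2) $\mathcal K=\mathcal A\cup\mathcal B$, where $\mathcal A\ne\emptyset$ and the two sets may overlap. Each $k\in\mathcal A$ has a target $\gamma_k>0$ and a weight $a_k>0$. Each $k\in\mathcal B$ has a weight $b_k>0$.

(A.3) $\psi:\mathbb R_{++}\to\mathbb R$ is differentiable with $\psi'<0$, $\psi(x)\to\infty$ as $x\to0$, and $t\mapsto\psi(e^t)$ is convex.

Every function $\psi$ admitted in [1] satisfies (A.3).¹ We call the members of $\mathcal A\setminus\mathcal B$ *pure QoS users*. Two immediate consequences of the assumptions will be used:

- $\mathrm{SIR}_k(\mathbf p)\le p_k/z_k\le X_k:=P_k/z_k$ on $\mathrm P_+$.
- $h(x):=-x\psi'(x)$ is positive and nonincreasing, because $-h(e^t)$ is the derivative of $\psi(e^t)$.

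*Definition 1:* A vector $\mathbf q\in\mathrm P_+$ is *feasible* if $\mathrm{SIR}_k(\mathbf q)\ge\gamma_k$ for all $k\in\mathcal A$. The existence of such a vector is the condition $\bar{\mathrm S}(\boldsymbol\omega)\neq\emptyset$ of [1].

*Definition 2:* We write $k\to l$ if $v_{l,k}>0$, that is, if user $k$ interferes with user $l$. The matrix $\mathbf V$ is *irreducible* if a path of such arrows leads from every user to every other user.

For $\alpha\ge2$, the power control problem [1, Eqs. (27)–(28)] is to minimize over $\mathrm P_+$ the function

$$
F_\alpha(\mathbf p):=\sum_{k\in\mathcal A}\frac{a_k}{\alpha-1}\Big(\frac{\mathrm{SIR}_k(\mathbf p)}{\gamma_k}\Big)^{1-\alpha}+G(\mathbf p),
\qquad
G(\mathbf p):=\sum_{k\in\mathcal B}b_k\,\psi\big(\mathrm{SIR}_k(\mathbf p)\big). \tag{1}
$$

*Observation 1:* $F_\alpha$ attains its minimum on $\mathrm P_+$.

*Proof:* Each term of (1) is continuous and, since $\mathrm{SIR}_k\le X_k$, bounded below. As $p_k\to0$, the terms of user $k$ tend to $\infty$ uniformly in the other powers, since $\mathrm{SIR}_k\le p_k/z_k$. Hence the sublevel sets are compact. ■

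¹ In [1], $\psi$ is the inverse of a strictly decreasing $C^2$ function $\gamma$, and the limit and convexity conditions are assumed. The convex function $\psi(e^t)$ is locally Lipschitz, so the identity $\gamma(\psi(e^t))=e^t$ excludes $\gamma'=0$. Thus $\psi'=1/\gamma'(\psi)<0$.

## III. Soft QoS Support

Fix $\alpha\ge2$ and any minimizer $\mathbf p$ of $F_\alpha$. Write $x_k:=\mathrm{SIR}_k(\mathbf p)$ and, for $k\in\mathcal A$, $r_k:=x_k/\gamma_k$.

### A. A lower bound on marginal utilities

The *marginal utility* of user $k$ is the rate at which its terms in (1) decrease as $\log x_k$ increases:

$$
m_k:=a_k r_k^{1-\alpha}+b_k h(x_k)>0. \tag{2}
$$

The first summand is absent if $k\notin\mathcal A$, and the second is absent if $k\notin\mathcal B$. Let $c\in(0,1]$ be the smallest of the numbers

$$
1,\qquad a_k\ \ (k\in\mathcal A),\qquad b_kh(X_k)\ \ (k\in\mathcal B),\qquad \frac{v_{l,k}\gamma_kz_k}{I_l(\mathbf P)}\ \ (k\in\mathcal A,\ k\to l).
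$$

This constant depends neither on $\alpha$ nor on $\mathbf p$.

*Lemma 1:* If a path of length $d\ge0$ leads from $k$ to a user in $\mathcal B$, then $m_k\ge c^{d+1}$.

*Proof:* Lowering $p_k$ is always admissible and cannot decrease $F_\alpha$. Since $\log x_l=\log p_l-\log I_l(\mathbf p)$, the chain rule gives

$$
0\ \ge\ \frac{\partial F_\alpha}{\partial\log p_k}(\mathbf p)\ =\ -m_k+\sum_{l\in\mathcal K}\frac{v_{l,k}\,p_k}{I_l(\mathbf p)}\,m_l. \tag{3}
$$

We use induction on $d$. If $k\in\mathcal B$, which covers $d=0$, then $m_k\ge b_kh(X_k)\ge c$. If $k\notin\mathcal B$ and $r_k\le1$, then $m_k\ge a_k\ge c$. In the remaining case $r_k>1$, so $p_k=r_k\gamma_kI_k(\mathbf p)\ge\gamma_kz_k$. Keeping in (3) only the next user $l$ on the path, we obtain

$$
m_k\ \ge\ \frac{v_{l,k}\gamma_kz_k}{I_l(\mathbf P)}\,m_l\ \ge\ c\,m_l\ \ge\ c^{d+1}. \qquad\blacksquare
$$

### B. The main result

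*Proposition 1:* Assume (A.1)–(A.3). The following hold for every $\alpha\ge2$ and every minimizer of $F_\alpha$.

(i) If $\mathbf V$ is irreducible and $\mathcal B\ne\emptyset$, then

$$
r_k\le c^{-K/(\alpha-1)},\qquad k\in\mathcal A\setminus\mathcal B. \tag{4}
$$

(ii) If a feasible vector exists, with $\mathbf V\ge0$ not necessarily irreducible, then there is a constant $C>0$, independent of $\alpha$ and of the minimizer, such that

$$
r_k\ge\big(C(\alpha-1)\big)^{-1/(\alpha-1)},\qquad k\in\mathcal A. \tag{5}
$$

In particular, for every $\epsilon>0$ and all sufficiently large $\alpha$, we have $r_k\le1+\epsilon$ on $\mathcal A\setminus\mathcal B$ in case (i), and $r_k\ge1-\epsilon$ on $\mathcal A$ in case (ii).

*Proof:* (i) A shortest path from $k$ to $\mathcal B$ has length at most $K-1$. Since $k\notin\mathcal B$, Lemma 1 and (2) give $a_kr_k^{1-\alpha}=m_k\ge c^K$. In fact the factor $a_k$ can be dropped. The constant $c$ and Lemma 1 were stated for arbitrary weights, so it remains to compare $a_k$ with $1$. Dividing $F_\alpha$ by a positive number does not change its minimizers, and we take the weights normalized so that $\|\mathbf a\|_1=1$, as in [1]; the constant $c$ in (4) refers to these weights. Then $a_k\le1$, so $r_k^{1-\alpha}\ge c^K$, which is (4).

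(ii) Let $\mathbf q$ be feasible. Each penalty term of $F_\alpha(\mathbf q)$ is at most $a_k/(\alpha-1)$. Hence $F_\alpha(\mathbf p)\le F_\alpha(\mathbf q)$ implies, for every $k\in\mathcal A$,

$$
\frac{a_kr_k^{1-\alpha}}{\alpha-1}+G(\mathbf p)\ \le\ \frac{1}{\alpha-1}+G(\mathbf q). \tag{6}
$$

Since $G(\mathbf p)\ge G_0:=\sum_{l\in\mathcal B}b_l\psi(X_l)$ and $\alpha\ge2$, we get $r_k^{1-\alpha}\le C(\alpha-1)$ with $C:=(1+G(\mathbf q)-G_0)/\min_{l\in\mathcal A}a_l$. This is (5).

The last assertion holds because the right-hand sides of (4) and (5) are $1+O(1/\alpha)$ and $1-O(\log\alpha/\alpha)$, respectively. ■

The last assertion of Proposition 1 consists of inequalities (30) and (31) of [1], so [1, Proposition 4] is proved in full. As in that statement, the upper bound does not assume feasibility.

Inequality (6) also shows how the remaining resources are used. It gives $G(\mathbf p)\le G(\mathbf q)+1/(\alpha-1)$ for *every* feasible $\mathbf q$. Thus, up to $1/(\alpha-1)$, the users in $\mathcal B$ jointly do at least as well as under any allocation that enforces the targets.

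## IV. Sharpness of the Upper Bound

We keep the normalization $\|\mathbf a\|_1=1$. The proof of (4) uses irreducibility only through the following weaker condition.

(A.4) From every pure QoS user, some path leads to $\mathcal B$.

So (4) holds under (A.4). If it is to hold for all targets, this condition cannot be weakened.

*Observation 2:* If (A.4) fails, there are targets for which some pure QoS user has $\liminf_{\alpha\to\infty}r_k\ge2$.

*Proof:* Let $\mathcal T\subseteq\mathcal A\setminus\mathcal B$ be the nonempty set of users with no path to $\mathcal B$, and choose $\gamma_k\le P_k/(2I_k(\mathbf P))$ for $k\in\mathcal T$. No user in $\mathcal T$ interferes with a user outside $\mathcal T$. Raising all powers in $\mathcal T$ to their limits therefore leaves the other terms of (1) unchanged, and gives each $k\in\mathcal T$ an SIR of at least $2\gamma_k$. By minimality of $\mathbf p$, we have $a_kr_k^{1-\alpha}\le2^{1-\alpha}$ for $k\in\mathcal T$. Hence $r_k\ge2a_k^{1/(\alpha-1)}\to2$. ■

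*Observation 3:* The order $1/\alpha$ of the excess in (4) cannot be improved in general.

*Proof:* Take $K=2$, $\mathcal A=\{1\}$, $\mathcal B=\{2\}$, $\psi=-\log$ and $\gamma_1=1/4$. Let all weights, noise terms, power limits and off-diagonal gains equal $1$. If $p_1=1$, then $r_1=4/(1+p_2)\ge2$. If $p_1<1$, then (3) is an equality for $k=1$, and it reads $r_1^{1-\alpha}=p_1/(1+p_1)\le1/2$. In both cases,

$$
r_1\ \ge\ 2^{1/(\alpha-1)}\ \ge\ 1+\frac{\log2}{\alpha-1}. \qquad\blacksquare
$$

## V. Conclusions

The soft QoS guarantee of [1] follows from two elementary properties of a minimizer. It is no worse than a feasible power vector, which bounds the shortfall whenever such a vector exists. It also cannot be improved by lowering a single power, which bounds the excess of each pure QoS user whose interference reaches, directly or indirectly, a user with a utility term. Both bounds are explicit and hold for every $\alpha\ge2$.
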